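# The Price of Local Metric Learning: Effective Dimension Grows by a Factor $2-\Theta(1/d)$

Claude

*Autonomous unpublished manuscript*

## Abstract

A good metric can reduce regression over $[0,1]^d$ to an effective dimension $r$, with squared error $n^{-2/(2+r)}$. Many methods learn a different metric at each point. We study what this costs when the unknown metric may change arbitrarily from point to point.

Fix $d\ge3$, let the outputs be bounded, and let the regression function be defined on a neighborhood of the cube. Up to logarithms, the minimax error over all input distributions lies between $n^{-2/(2+\underline\kappa r)}$ and $n^{-2/(2+\overline\kappa r)}$, where
$$2-\frac{10}{d+4}\le\underline\kappa\le\overline\kappa=2-\frac{2}{d+1}.$$
Thus the effective dimension at most doubles, and no smaller factor is valid for all $d$. The matching obstruction to oracle inequalities holds even for uniform inputs and noiseless labels.

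The general estimator is not computationally efficient. Given a lower bound on the input density, a rule that is polynomial-time for fixed $d$ attains the doubled rate at interior points. For metrics that only weight coordinates, the price in integrated error is polylogarithmic in $n$ and $d$.

**Keywords:** Nonparametric learning, local metric learning, feature weighting, oracle inequalities, minimax rates.

## 1. Introduction

A distance-based regressor estimates $f(x)=\mathbb E[Y\mid X=x]$ by averaging the outputs observed in a ball around $x$. If $f$ changes by at most $\epsilon$ on each ball and $N$ balls cover the input space, its squared error is of order
$$\epsilon^2+N/n. \tag{1}$$
Kpotufe et al. (2016) used this bound to explain why weighting coordinates by the variation of $f$ helps. The balls become long where $f$ is flat, so $N$ behaves like $\epsilon^{-r}$ with an effective dimension $r<d$. They also argued that a fixed norm should not improve the asymptotic rate, and asked for better ways of adapting a metric to $f$.

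A single metric must resolve every direction in which $f$ varies anywhere. The long-standing remedy is to let the metric depend on $x$ (Short and Fukunaga, 1981; Friedman, 1994; Hastie and Tibshirani, 1996). This raises a basic question. *If most points have some metric that works well there, how much of (1) survives when these metrics are unknown?* The unknown is now a matrix-valued function of $d$ variables with no regularity, so one might expect the full curse of dimension to return.

We show that it does not, but that there is a polynomial price. For fixed $d$, in the setting of Assumption 2.1 and up to logarithms:

- **Squaring suffices.** For every input distribution, one estimator attains (1) with $N^{2-2/(d+1)}$ in place of $N$ (Theorem 3).
- **Squaring is nearly necessary.** No estimator attains an exponent below $2-10/(d+4)$, even with uniform inputs and noiseless labels. For every $d\ge3$, a regressor that is given the local metrics can beat the minimax rate by a power of $n$ (Theorem 4).
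- **At a single interior point the exponent is exactly two**, for $d\ge2$ and a density with a known lower bound. It is attained in polynomial time (Theorem 8 and Corollary 9).

The price in integrated error comes from rotations. When the local metrics only weight coordinates, (1) holds up to logarithmic factors in $N$ and in the radius of the balls, with constants independent of $d$ (Theorem 6).

### 1.1 Local metrics for distance-based methods

We absorb the bandwidth into the metric. For a symmetric matrix $W\succeq I$, put
$$E_W=\{u\in\mathbb R^d:u^\top Wu\le1\},\qquad N(W)=\sqrt{\det W}.$$
Up to constants depending on $d$, $N(W)$ is the number of translates of $E_W$ needed to cover $[0,1]^d$. The condition $W\succeq I$ only caps the radius of the balls. By John's theorem, allowing all norms would change only such constants.

Given a field $x\mapsto W(x)$, the *box-kernel regressor* averages the $Y_i$ with $X_i\in x+E_{W(x)}$. It returns $0$ if there are none.

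### 1.2 Related Work

A single metric can be learned from estimated gradients (Hristache et al., 2001; Trivedi et al., 2014; Kpotufe et al., 2016). A local bandwidth in a fixed metric can be chosen at logarithmic cost (Kpotufe and Garg, 2013). The pointwise rule of Goldenshluger and Lepski (2008) also selects among rotated kernels. Its bias term, however, asks the same kernel to work at the points around $x$, whereas we ask it to work at $x$ only.

The guarantees we know for spatially varying directions assume structure on how they vary. Kohler et al. (2019), Chatterjee and Goswami (2022) and Jeong and Ročková (2023) treat functions assembled from a limited number of pieces. Closest to our question are Kokot et al. (2026) and Wu and Maggioni (2026), where the relevant directions are the tangent spaces of a manifold. The latter obtain the intrinsic rate efficiently, assuming among other things positive reach and at least as many outputs as manifold dimensions. We assume no relation between the metrics at different points.

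Several tools are borrowed.

- Section 3 uses the comparison rule of Goldenshluger and Lepski (2008, 2011), with intersections in place of convolutions.
- A Boolean form of the overlap argument appears in Blanc et al. (2022).
- Describing an object by a short list, whose length is bounded by a set-pair inequality (Bollobás, 1965), follows Balogh et al. (2015).
- The rate $n^{-2/(d+1)}$ for smooth boundaries is classical (Korostelev and Tsybakov, 1993).
- Section 6 adapts a branching argument of Erdős and Lovász (1975). Lemma 13 is a relative of the inscribed boxes of Bobkov and Nazarov (2003).

The main new ingredients are a set-pair inequality for ellipsoids (Lemma 11) and the use of saddle-shaped boundaries (Lemma 12).

### 1.3 Paper Outline

Section 2 states the main results. Section 3 gives the pointwise estimator. Sections 4 and 5 prove the upper and lower bounds, and Section 6 treats coordinate weights. Section 7 discusses what remains open. Two auxiliary lemmas are proved in the appendices.

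## 2. The Price of a Local Metric

**Assumption 2.1** *We observe $n\ge2$ independent copies of $(X,Y)$. The input $X$ has an arbitrary distribution $\mu$ on $\mathcal X=[0,1]^d$, and $Y\in[0,1]$. A Borel function $f:\mathbb R^d\to[0,1]$ satisfies $\mathbb E[Y\mid X]=f(X)$.*

Only the values of $f$ within distance one of $\mathcal X$ matter. We write $\|\cdot\|_\mu$ for the $L_2(\mu)$ norm, using outer integrals where needed. Other unmarked norms are Euclidean or operator norms, $|\cdot|$ is volume, and $\mathbb B$ is the Euclidean unit ball. Constants $c_d,C_d$ depend only on $d$, and $C$ is universal. All may change from line to line.

**Definition 1 (Local bias)** *For $W\succeq I$ and $N\ge1$, let*
$$b(x,W)=\sup_{u\in E_W}|f(x+u)-f(x)|,\qquad b_N(x)=\inf_{W\succeq I,\ N(W)\le N}b(x,W).$$

**Definition 2 (The class $\mathcal F_r$)** *For $r>0$, $\mathcal F_r$ consists of the distributions for which some $f$ as in Assumption 2.1 has $\|b_N\|_\mu\le N^{-1/r}$ for all $N\ge1$.*

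A $1$-Lipschitz function has $r=d$. For a more interesting example, suppose that $\mu$-almost every $x$ has an orthogonal projection $P_x$ of rank $k$ with
$$|f(x+u)-f(x)|\le\|P_xu\|\qquad\text{for }\|u\|\le1. \tag{2}$$
Taking $W=N^{2/k}P_x+I-P_x$ gives $r=k$, however $P_x$ varies. The definition also covers anisotropic Hölder conditions in arbitrary local frames, and classification problems with sharp boundaries.

### 2.1 Rough intuition: two balls with one center

Suppose two candidate functions are each nearly constant on a ball centered at $x$, of volume about $1/N$. Whatever their orientations, the balls overlap in volume at least of order $1/N^2$. So if the candidates disagree at $x$, they disagree on a set of that volume. About $N^2$ values therefore determine $f$ at every point of small bias.

The overlap is this small when the balls are long in complementary directions. To force a large integrated error, that must happen at many points without balls of opposite labels meeting. A saddle does this. Above it the balls are long in half of the tangent directions, and below it they are long in the other half.

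### 2.2 Main theorems

Define
$$\overline\kappa=\frac{2d}{d+1},\qquad \gamma=\frac{2}{\lfloor d/2\rfloor+2},\qquad \underline\kappa=\frac{\gamma(d-1)}2\ \ge\ 2-\frac{10}{d+4}.$$

**Theorem 3 (Upper bound)** *There is an estimator $f_n$, depending only on $n$, $d$ and the sample, such that under Assumption 2.1,*
$$\mathbb E\|f_n-f\|_\mu^2\le C_d\inf_{N\ge1}\left\{\|b_N\|_\mu^2+\frac{N^{\overline\kappa}\log^2n}{n}\right\}. \tag{3}$$

**Theorem 4 (Lower bound)** *Let $d\ge3$, let $\mu$ be uniform on $\mathcal X$, and let $Y=f(X)$. There is a family $\mathcal S$ of $\{0,1\}$-valued functions with the following properties.*

1. *Each $f\in\mathcal S$ has $\|b_N\|_\mu^2\le C_dN^{-\gamma}$ for all $N\ge1$.*
2. *Each $f\in\mathcal S$ has a field $W(\cdot)$ with which the box-kernel regressor has risk at most $C_dn^{-\gamma}$.*
3. *Every estimator has $\sup_{f\in\mathcal S}\mathbb E\|f_n-f\|_\mu^2\ge c_dn^{-2/(d+1)}$.*

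*Consequently, (3) cannot hold with an exponent $\kappa<\underline\kappa$ in place of $\overline\kappa$, even if $C_d$ is replaced by $n^{o(1)}$.*

Note that $\gamma>2/(d+1)$ for all $d\ge3$, and $\underline\kappa>1$ for all $d\ge7$.

**Corollary 5 (Minimax rate)** *For $d\ge3$ and $r>0$, there is $c_{d,r}>0$ such that*
$$c_{d,r}\,n^{-2/(2+\underline\kappa r)}\ \le\ \inf_{f_n}\sup_{\mathcal F_r}\mathbb E\|f_n-f\|_\mu^2\ \le\ C_d\left(\frac{\log^2n}{n}\right)^{2/(2+\overline\kappa r)}.$$

Both exponents tend to $2/(2+2r)$ as $d\to\infty$. In particular, every function satisfying (2) can be learned at rate $n^{-2/(2+2k)}$, for every $\mu$ and every fixed $d$.

**Remark 2.1** The bias must be measured on the whole ball, not only on the support of $\mu$. Otherwise, $h$-separated points on a sphere could be isolated by tangent ellipsoids with $N\asymp h^{-2}$, leaving about $N^{(d-1)/2}$ labels free.

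We now turn to coordinate weights. Call a seminorm $\|\cdot\|_*$ *monotone* if $\|u\|_*\le\|u'\|_*$ whenever $|u_i|\le|u_i'|$ for all $i$. This includes every weighted $\ell_p$ norm, sparse or not. Put
$$L=\lceil\log_2n\rceil,\qquad\Lambda=24L^2,\qquad b_N^{\rm w}(x)=\inf_{\|\cdot\|_*}\ \sup_{z\in\mathcal X,\ \|z-x\|_*\le\Lambda}|f(z)-f(x)|.$$
The infimum is over monotone seminorms in which $N$ unit balls cover $\mathcal X$.

**Theorem 6 (Coordinate weights)** *There is an estimator such that, for every $d$ and under Assumption 2.1,*
$$\mathbb E\|f_n-f\|_\mu^2\le C\inf_{N\ge1}\left\{\|b_N^{\rm w}\|_\mu^2+\frac{N\log^2n\,\log(2d)}n\right\}.$$

For example, suppose each $x$ has its own monotone seminorm, with $\epsilon$-covering number at most $N$, such that $|f(z)-f(x)|\le\|z-x\|_*$ on $\mathcal X$. Then $b_N^{\rm w}\le\Lambda\epsilon$, and we recover (1) up to logarithms.

### 2.3 The Case of Classification

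For $Y\in\{0,1\}$, the rule $\mathbf 1\{f_n>1/2\}$ has excess error at most $2\|f_n-f\|_\mu$ (Devroye et al., 1996). For noiseless labels its error is at most $4\|f_n-f\|_\mu^2$, so (3) also bounds the classification error. Theorem 4 applies to classifiers as stated, since their squared error equals their classification error there.

## 3. A Pointwise Estimator

We start with the overlap bound.

**Lemma 7 (Overlap)** *For $W,W'\succeq I$, we have $|E_W\cap E_{W'}|\ge2^{-d/2}|\mathbb B|/(N(W)N(W'))$.*

**Proof** The intersection contains $E_{W+W'}$. Since $W+W'=W(W'^{-1}+W^{-1})W'$, we have $\det(W+W')\le2^d\det W\det W'$. ■

Suppose $\mu$ has density at least $p>0$ on $\mathcal X$, with $p$ known. Let $\mathcal E(x)$ be the family of balls $A=x+E_W\subset\mathcal X$ where $W$ has integer entries and $I\preceq W\preceq3dnI$. Write $N_A=N(W)$. Let $\bar Y_S$ be the average output in a set $S$, or $0$ if $S$ contains no sample.

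With $\lambda=C_d\sqrt{\log n/(pn)}$ and $C_d$ large enough, define
$$\Delta(A)=\lambda N_A+\max_{B\in\mathcal E(x)}\big(|\bar Y_{A\cap B}-\bar Y_A|-\lambda N_B\big)_+ .$$
The estimate is $f_n(x)=\bar Y_{\hat A}$, where $\hat A$ minimizes $\Delta$ over $\mathcal E(x)$. It is $0$ if the family is empty. For fixed $d$, this takes $n^{O(d^2)}$ arithmetic operations.

**Theorem 8** *If $\mu$ has density at least $p$ on $\mathcal X$, then for every $x$ and every $W\succeq I$ with $x+E_W\subset\mathcal X$,*
$$\mathbb E|f_n(x)-f(x)|^2\le C_d\left(b(x,W)^2+\frac{N(W)^2\log n}{pn}\right).$$

**Proof** We may assume $N(W)^2\le n$, so that $W\preceq nI$. Rounding the entries of $W+dI$ gives an integer matrix $W'$ with $W\preceq W'\preceq3dW$. Hence $A=x+E_{W'}$ belongs to $\mathcal E(x)$, has $N_A\le C_dN(W)$, and satisfies $|f-f(x)|\le b:=b(x,W)$ on $A$.

Let $\bar f_S$ be the $\mu$-average of $f$ on $S$. For any $\ell>0$,
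$$\mathbb P\Big(|\bar Y_S-\bar f_S|>\sqrt{8\ell/(n\mu(S))}\Big)\le3e^{-\ell}.$$
This is trivial if $n\mu(S)\le8\ell$. Otherwise it follows from Chernoff's bound for the number of samples in $S$ and Hoeffding's bound given that number. By Lemma 7 and a union bound, with probability at least $1-1/n$,
$$|\bar Y_{B\cap B'}-\bar f_{B\cap B'}|\le\lambda\sqrt{N_BN_{B'}}\le\lambda(N_B+N_{B'})/2\qquad\text{for all }B,B'\in\mathcal E(x).$$

On this event $\Delta(A)\le2b+\frac52\lambda N_A$. By the definition of $\Delta$,
$$|\bar Y_{\hat A}-\bar Y_A|\le|\bar Y_{\hat A}-\bar Y_{\hat A\cap A}|+|\bar Y_{\hat A\cap A}-\bar Y_A|\le\Delta(\hat A)+\Delta(A)\le2\Delta(A).$$
Thus $|f_n(x)-f(x)|\le5b+6\lambda N_A$. The complementary event contributes at most $1/n$ to the risk. ■

**Corollary 9 (Exact doubling at a point)** *Let $1\le k\le d/2$, let $\mu$ be uniform, and let $x$ be the center of $\mathcal X$. Over all $f$ satisfying (2) at $x$, the minimax squared error at $x$ lies between $c_dn^{-2/(2+2k)}$ and $C_d(\log n/n)^{2/(2+2k)}$.*

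**Proof** For the upper bound, take $W=\epsilon^{-2}P_x+4(I-P_x)$ in Theorem 8, with $\epsilon=\frac12(\log n/n)^{1/(2+2k)}$.

For the lower bound, let $P,P'$ project onto disjoint sets of $k$ coordinates. Let $h=\frac14n^{-1/(2+2k)}$ and
$$f_0(x+u)=\tfrac12+h\mathbf 1\{\|Pu\|\ge h\},\qquad f_1(x+u)=\tfrac12+h\mathbf 1\{\|Pu\|\ge h\ \text{ or }\ \|P'u\|<h\}.$$
These satisfy (2) with $P$ and $P'$ respectively. They differ by $h$ at $x$, and they agree outside a set of mass $(2h)^{2k}$. With Bernoulli outputs, the Kullback–Leibler divergence of the samples is at most $4nh^2(2h)^{2k}\le1$. Le Cam's two-point bound (Tsybakov, 2009, Theorem 2.2) gives risk at least a constant times $h^2$. ■

## 4. The Upper Bound for Arbitrary Marginals

For a general $\mu$, the overlap of two balls may contain no data. We show instead that $f$ has a short description on the points of small bias.

### 4.1 From short descriptions to risk

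The following reduction is proved in Appendix A. Recall that $L=\lceil\log_2n\rceil$. Let $\mathcal T=\{2^{-1},\dots,2^{-L}\}$, and let $\Theta$ be the set of multiples of $2^{-L}$ in $[0,1]$.

**Lemma 10** *Let $\mathcal G_1,\dots,\mathcal G_n$ be finite classes of Borel functions $\mathcal X\to[0,1]$. There is an estimator with the following property. Suppose $N\le n$ and $\beta:\mathcal X\to[0,1]$ are such that, for every $\tau\in\mathcal T$, some $g\in\mathcal G_N$ satisfies $|g-f|\le14\tau$ on $\{\beta<\tau\}$. Then*
$$\mathbb E\|f_n-f\|_\mu^2\le C\left(\|\beta\|_\mu^2+\frac{L\,(1+\log\#\mathcal G_N)}n\right).$$

### 4.2 A set-pair inequality for ellipsoids

Fix $N\ge1$. Say that a set is *centered at $x$* if it contains $x+\frac12E_W$ for some $W\succeq I$ with $N(W)\le N$.

**Lemma 11** *For $j=1,\dots,M$, let $A_j$ and $B_j$ both be centered at a point $x_j\in\mathcal X$. If $M>C_dN^{\overline\kappa}$, there are three distinct indices such that $A_j\cap B_i\ne\emptyset$ for all $i,j$ among them.*

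**Proof** Assume there are no such three indices. Choose symmetric ellipsoids $E_j,E_j'\subset\mathbb B$ with $x_j+E_j\subset A_j$ and $x_j+E'_j\subset B_j$. Each has volume at least $v|\mathbb B|$, where $v=2^{-d}/N$.

Diagonalize the two quadratic forms simultaneously and rescale the axes. This gives
$$E_j=T_j\,\mathrm{diag}(a_j)\,\mathbb B,\qquad E_j'=T_j\,\mathrm{diag}(a_j')\,\mathbb B,\qquad\max(a_{jl},a'_{jl})=1\ \text{ for all }l.$$
Each column of $T_j$ lies in $E_j$ or $E_j'$, so it has norm at most one. Put $\sigma_j=|\det T_j|$ and $S_j=\{l:a_{jl}=1\}$. We split the pairs at $\sigma=N^{-2/(d+1)}$.

*Pairs with $\sigma_j\le\sigma$.* Since $\min(a_{jl},a'_{jl})=a_{jl}a'_{jl}$,
$$|E_j\cap E_j'|\ge|\mathbb B|\,\sigma_j\prod_la_{jl}a'_{jl}\ge|\mathbb B|\,v^2/\sigma_j.$$
The sets $x_j+(E_j\cap E_j')$ lie in $[-1,2]^d$, and no point belongs to three of them. So there are at most $C_d\sigma N^2$ such pairs.

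*Pairs with $\sigma_j>\sigma$.* Define
$$\Omega_j=\big\{(x_j+T_ju,\ T_j(I+D)):\ \|u\|\le\tfrac1{10},\ \|D\|\le\tfrac1{10}\big\}\subset\mathbb R^d\times\mathbb R^{d\times d}.$$
Its volume is $c_d\sigma_j^{d+1}$. We claim that
$$\Omega_i\cap\Omega_j\neq\emptyset\ \text{ and }\ S_i=S_j\quad\Longrightarrow\quad A_j\cap B_i\ne\emptyset. \tag{4}$$

Let $(y,T)$ be a common point. Then $T^{-1}T_j=I+R_j$ with $\|R_j\|\le1/9$, and $\|T^{-1}(y-x_j)\|\le1/9$. The same holds for $i$. Let $P$ be the coordinate projection onto $S_j$, and let $P'=I-P$. The equation
$$(I+R_jP+R_iP')\,w=T^{-1}(x_i-x_j)$$
has a solution with $\|w\|\le(2/9)/(7/9)<1$. Multiplying by $T$ gives
$$x_j+T_jPw=x_i-T_iP'w.$$
The left side lies in $x_j+E_j$, because $a_{jl}=1$ on $S_j$. The right side lies in $x_i+E_i'$, because $a'_{il}=1$ off $S_i$. This proves (4). Hence no point belongs to more than $2\cdot2^d$ of the sets $\Omega_j$.

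If $s<\sigma_j\le2s$, then $\Omega_j$ is contained in
$$\{(y,T):\|y\|\le C_d,\ \|T\|\le C_d,\ |\det T|\le C_ds\}.$$
This set has volume at most $C_ds$. To see this, fix the first $d-1$ columns of $T$, and let $V$ be the $(d-1)$-volume they span. The last column is confined to a slab of width $C_ds/V$. Moreover, $V$ is the product of the distances from each of these columns to the span of the earlier ones. Those spans have codimension at least two, so integrating one column at a time shows that $1/V$ is integrable on bounded sets.

It follows that at most $C_ds^{-d}$ pairs have $s<\sigma_j\le2s$. Summing over $s=\sigma,2\sigma,4\sigma,\dots$ and adding the first case,
$$M\le C_d(\sigma N^2+\sigma^{-d})=2C_dN^{\overline\kappa}.\qquad■$$

### 4.3 Proof of Theorem 3

The bound is trivial for $N>n$, and rounding $N$ up costs only a constant. So let $N\le n$ be an integer.

*A finite family of balls.* Let $x\in\mathcal X$ and $W\succeq I$ with $N(W)\le N$, so that $W\preceq N^2I$. Round them to grid points $x',W'$ with $\|x-x'\|\le1/(10N)$ and $\|W-W'\|\le1/10$. Then $0.9W\preceq W'\preceq1.1W$, and the triangle inequality gives
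$$x+\tfrac12E_W\ \subset\ x'+\tfrac23E_{W'}\ \subset\ x+E_W. \tag{5}$$
The middle sets form a finite family $\mathcal B_N$ with $\log\#\mathcal B_N\le C_d\log(2N)$.

*Claims.* Fix $\tau\in\mathcal T$. A *claim* is a pair $(B,\theta)\in\mathcal B_N\times\Theta$. It is *true* if $|f-\theta|\le2\tau$ on $B$. Two claims *clash* if their sets meet and their values differ by more than $4\tau$. True claims never clash. By (5), every $x$ with $b_N(x)<\tau$ has a true claim centered at $x$.

*Decoding.* Order the claims once and for all. Given a list $\mathcal L$ of claims, let $g_{\mathcal L,\tau}(x)$ be the value of the first claim that is centered at $x$ and clashes with no member of $\mathcal L$. Let it be $0$ if there is none. This function is Borel, since by compactness the points at which a given $B\in\mathcal B_N$ is centered form a closed set.

*A short list suffices.* Start with the empty list. Suppose that at step $j$ some $x_j\in\mathcal X$ has
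$$b_N(x_j)<\tau\qquad\text{and}\qquad|g_{\mathcal L,\tau}(x_j)-f(x_j)|>14\tau.$$
Take a true claim $(B_j,\theta_j)$ centered at $x_j$. The list contains only true claims, so the decoder finds some claim $(A_j,\theta'_j)$ at $x_j$. We have $|\theta_j'-\theta_j|>12\tau$. Add $(B_j,\theta_j)$ to the list and continue.

If this lasts more than $C_dN^{\overline\kappa}$ steps, Lemma 11 gives $i<j<l$ such that $A_j$ meets $B_i$, and $A_l$ meets both $B_i$ and $B_j$. A decoded claim does not clash with claims listed earlier. Therefore
$$|\theta_j'-\theta_j|\le|\theta'_j-\theta_i|+|\theta_i-\theta'_l|+|\theta'_l-\theta_j|\le12\tau,$$
a contradiction. So the process stops with at most $C_dN^{\overline\kappa}$ claims, and then $|g_{\mathcal L,\tau}-f|\le14\tau$ on $\{b_N<\tau\}$.

Let $\mathcal G_N$ consist of all $g_{\mathcal L,\tau}$ with $\tau\in\mathcal T$ and lists of at most this length. It does not depend on $f$, and $\log\#\mathcal G_N\le C_dN^{\overline\kappa}\log n$. Lemma 10 with $\beta=b_N$ gives (3). ■

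## 5. The Lower Bound

### 5.1 Perturbed saddles

Let $m=\lfloor d/2\rfloor$, so that $1/\gamma=1+m/2$. Write $x=(y,z)$ with $z\in\mathbb R$ and $y=(u,w)\in\mathbb R^m\times\mathbb R^{d-1-m}$. Put $\alpha=1/(16d)$. Fix a smooth nonzero function $\phi\ge0$, supported in $(0,1)^{d-1}$, with $\phi$, $\|\nabla\phi\|$ and $\|\nabla^2\phi\|$ at most $\alpha$.

For an integer $q\ge1$, divide $[0,1]^{d-1}$ into $M=q^{d-1}$ equal cubes with lower corners $c_j$. Let $\phi_j(y)=q^{-2}\phi(q(y-c_j))$. For $\omega\in\{0,1\}^M$, define
$$\psi_\omega(y)=\tfrac12+\alpha(\|u\|^2-\|w\|^2)+\sum_j\omega_j\phi_j(y),\qquad f_\omega(x)=\mathbf 1\{z>\psi_\omega(y)\}.$$
On $[0,1]^{d-1}$ we have $|\psi_\omega-\frac12|\le\frac1{16}$ and $\|\nabla\psi_\omega\|\le\frac3{16}$. Let $\mathcal S$ consist of all $f_\omega$, for all $q$.

**Lemma 12 (Large balls on both sides)** *Let $x\in\mathcal X$ and $t=|z-\psi_\omega(y)|>0$. Then $f_\omega$ is constant on $x+E_W$ for some $W\succeq I$ with $N(W)\le4^dt^{-1/\gamma}$.*

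**Proof** Let $g=\nabla\psi_\omega(y)$. The bumps have disjoint supports, so the Hessian of their sum has norm at most $\alpha$. By Taylor's formula, for every $\delta=(\delta_u,\delta_w)$,
$$-2\alpha\|\delta_w\|^2\le\psi_\omega(y+\delta)-\psi_\omega(y)-g^\top\delta\le2\alpha\|\delta_u\|^2.$$

Suppose $x$ is above the surface. Let $W$ be the matrix of the quadratic form
$$(\delta,\zeta)\mapsto16\left(\frac{\|\delta_u\|^2}t+\|\delta_w\|^2+\frac{(\zeta-g^\top\delta)^2}{t^2}\right).$$
Since $t\le1$ and $\|g\|\le1$, we have $W\succeq I$. Shears preserve determinants, so $N(W)=4^dt^{-1-m/2}$. For $(\delta,\zeta)\in E_W$,
$$z+\zeta-\psi_\omega(y+\delta)\ge t-t/4-\alpha t/8>0.$$

If $x$ is below the surface, exchange $u$ and $w$, and use $d-1-m\le m$. ■

### 5.2 Proofs of Theorem 4 and Corollary 5

We use Assouad's lemma in the following form (see Tsybakov, 2009, Section 2.7). Let $D_1,\dots,D_M$ be disjoint sets of mass $V$. Suppose the regression function on $D_j$ depends only on $\omega_j$ and changes by $a$ when $\omega_j$ is flipped. Suppose also that the sample laws satisfy $\int\min(dP_\omega,dP_{\omega'})\ge\eta$ whenever $\omega,\omega'$ differ in one entry. Then every estimator has risk at least $\eta MVa^2/8$ for some $\omega$. We also use $\int\min(dP,dP')\ge\frac12e^{-\mathrm{KL}(P,P')}$.

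**Proof [Theorem 4]** By Lemma 12, $b_N(x)=0$ unless $t<(4^d/N)^\gamma$. This layer has volume at most $2(4^d/N)^\gamma$, which proves part 1.

For part 2, use the ball of Lemma 12 when $0<t\le1/8$. On it, $\|\delta\|\le1/4$ and the last coordinate stays in $[0,1]$. The ball is symmetric under sign changes of the coordinates of $\delta$, with $\zeta-g^\top\delta$ held fixed. So at least a fraction $2^{1-d}$ of it lies in $\mathcal X$. When $t>1/8$, use the Euclidean ball of radius $1/16$.

In both cases, all samples in the ball carry the label $f_\omega(x)$, and the ball has mass at least $c_dt^{1/\gamma}$. The regressor errs only if the ball is empty. Its risk is therefore at most
$$2\int_0^1\exp(-c_dnt^{1/\gamma})\,dt\le C_dn^{-\gamma}.$$

For part 3, take $q=\lceil n^{1/(d+1)}\rceil$ and $D_j=\{\psi_0(y)<z\le\psi_0(y)+\phi_j(y)\}$. On $D_j$ we have $f_\omega=1-\omega_j$, and flipping $\omega_j$ changes nothing elsewhere. The mass of $D_j$ is $V=q^{-(d+1)}\int\phi\le1/(16n)$. So the sample misses $D_j$ with probability at least $15/16$, and we may take $\eta=15/16$. Assouad's lemma gives risk at least $c_dq^{-2}\ge c_dn^{-2/(d+1)}$.

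Finally, suppose (3) holds with an exponent $\kappa\ge0$ and a factor $n^{o(1)}$. Taking $N=n^{1/(\gamma+\kappa)}$ gives risk at most $n^{-\gamma/(\gamma+\kappa)+o(1)}$ on $\mathcal S$. Part 3 forces $\gamma/(\gamma+\kappa)\le2/(d+1)$, that is, $\kappa\ge\underline\kappa$. ■

**Proof [Corollary 5]** For the upper bound, take $N=(n/\log^2n)^{r/(2+\overline\kappa r)}$ in (3).

For the lower bound, let $y_j$ maximize $\phi_j$. Let $\mu$ be uniform on the $M$ points
$$x_j=\big(y_j,\ \psi_0(y_j)+\tfrac12\phi_j(y_j)\big).$$
For every $\omega$, we have $f_\omega(x_j)=1-\omega_j$, and $x_j$ is at vertical distance $c_dq^{-2}$ from the surface. By Lemma 12, $b_N(x_j)=0$ for $N\ge N_0:=C_dq^{2/\gamma}$, where $N_0\ge1$. Note that $M=c_dN_0^{\underline\kappa}$.

Let $Y$ be Bernoulli with mean $\frac12+af_\omega(X)$, where $a=\frac14N_0^{-1/r}$. For this regression function, $b_N$ vanishes on the support when $N\ge N_0$, and is at most $a\le N^{-1/r}$ otherwise. So these distributions belong to $\mathcal F_r$.

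Choose the least $q$ with $na^2\le M$. Neighboring sample laws then have divergence at most $4na^2/M\le4$ in one direction. Assouad's lemma gives risk at least a universal constant times $a^2$. By minimality of $q$, we have $a^{-2-\underline\kappa r}\asymp M/a^2\asymp n$, with constants depending on $d$ and $r$. ■

## 6. Coordinate Weights

Two axis-parallel boxes can be disjoint only if both restrict a common coordinate. This fact replaces Lemma 11. We first pass from balls to boxes with no loss in $d$. The proof is in Appendix B.

**Lemma 13** *If $N$ unit balls of a monotone seminorm cover $\mathcal X$, there is $h\in(0,1]^d$ with $\|h\|_*\le6$ and $\prod_ih_i\ge1/N$.*

**Proof [Theorem 6]** As before, let $N\le n$ be an integer. Put $K=2L^2$. A *cell* is a product of dyadic subintervals of $[0,1]$, of lengths $2^{-s_i}$. The intervals are half-open, except at $1$. A cell *restricts* coordinate $i$ if $s_i>0$, and its *cost* is $\prod_{i:s_i>0}K2^{s_i}$. A cell of cost at most $N$ has $\sum_is_i\le L$.

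Fix $\tau\in\mathcal T$. Call a cell *good* if it has cost at most $N$ and $f$ oscillates by at most $2\tau$ on it. Let $G$ be the union of the good cells.

*The set $G$ contains $\{b_N^{\rm w}<\tau\}$.* Given a seminorm witnessing $b_N^{\rm w}(x)<\tau$, take $h$ from Lemma 13. Let $s_i=\max\{0,\lfloor\log_2(1/(Kh_i))\rfloor\}$. The cell of this shape containing $x$ has cost at most $\prod_ih_i^{-1}\le N$. Its sides are at most $2Kh_i$, so its diameter is at most $12K=\Lambda$. It is therefore good.

*A tree of cells.* Start from the root $\mathcal X$. Declare a node $P$ *final* if $f$ oscillates by at most $6\tau$ on $P\cap G$. Otherwise choose $z_1,z_2\in P\cap G$ with $|f(z_1)-f(z_2)|>6\tau$, and good cells $Q_1\ni z_1$ and $Q_2\ni z_2$.

The children of $P$ are all cells of cost at most $N$ obtained by restricting one new coordinate, chosen among those restricted by $Q_1$ or $Q_2$. There are at most $2L$ such coordinates. Hence
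$$\sum_{P'\text{ child of }P}\frac1{\mathrm{cost}(P')}\le\frac{2L}{\mathrm{cost}(P)}\sum_{\ell=1}^L\frac{2^\ell}{K2^\ell}=\frac1{\mathrm{cost}(P)}.$$
So the reciprocal costs of the final nodes sum to at most one, and there are at most $N$ final nodes.

*Every good cell $Q$ lies in a final node.* Suppose a node $P$ has the same interval as $Q$ in every coordinate that $P$ restricts. This is true of the root. If $P$ is not final, then $Q$ cannot meet both $Q_1$ and $Q_2$, since that would give $|f(z_1)-f(z_2)|\le6\tau$.

Say $Q\cap Q_1=\emptyset$. Their intervals are disjoint in some coordinate $i$, so both restrict $i$. The node $P$ does not restrict $i$, because $z_1\in P\cap Q_1$. Giving coordinate $i$ the interval of $Q$ yields a child of $P$ with the same property. Repeating this ends at a final node containing $Q$.

*Decoding.* Give each final node $P$ a value in $\Theta$ within $7\tau$ of $f$ on $P\cap G$. Let $g(x)$ be the value of the first final node containing $x$, or $0$ if there is none. Then $|g-f|\le7\tau$ on $G$.

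At most $(2d+1)^L$ cells have $\sum_is_i\le L$. So the class $\mathcal G_N$ of functions given by lists of at most $N$ such cells, with values in $\Theta$, has $\log\#\mathcal G_N\le CNL\log(2d)$. Lemma 10 with $\beta=b_N^{\rm w}$ completes the proof. ■

## 7. Discussion

For fixed $d$, local metrics can be exploited with no assumption on how they vary and with a rate exponent bounded independently of $d$. Their price separates the two usual ways of building a metric. Unknown local weights cost logarithmic factors in integrated error. Unknown local rotations can nearly square the covering number when $d$ is large. In particular, for $d\ge7$, any method that guarantees (1) for all local Mahalanobis metrics needs a further assumption.

Three questions remain open.

1. We determine the best exponent in (3) only as $2-\Theta(1/d)$. Its exact value for a given $d\ge2$ is unknown.
2. Our integrated lower bounds use functions with large bias near a surface. We do not know whether there is a polynomial price when (2) holds at every point of $\mathbb R^d$. Corollary 5 gives only an upper bound for that class.
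3. The estimators of Theorems 3 and 6 aggregate exponentially many functions. Can (3) be attained in polynomial time for fixed $d$, without the density assumption of Theorem 8?

## Appendix A. Aggregation across scales

We use the following standard fact. Let $g_1,g_2,\dots$ be finitely many $[0,1]$-valued functions with prior weights $\pi_k$. Averaging the $n$ successive predictors of the exponentially weighted forecaster, run with learning rate $1/2$, gives an estimator with
$$\mathbb E\|f_n-f\|_\mu^2\le\min_k\left\{\|g_k-f\|_\mu^2+\frac{2\log(1/\pi_k)}n\right\}. \tag{6}$$
This is the regret bound for exp-concave losses (Cesa-Bianchi and Lugosi, 2006, Section 3.3), followed by Jensen's inequality.

**Proof [Lemma 10]** Given $g_1,\dots,g_L\in\mathcal G_N$, put $\tilde g_0=0$. Let $\tilde g_j(x)$ be the point nearest to $g_j(x)$ within distance $42\cdot2^{-j}$ of $\tilde g_{j-1}(x)$. All these functions take values in $[0,1]$. Apply (6) to the functions $\tilde g_L$, giving each tuple from $\mathcal G_N$ the weight $1/(n(\#\mathcal G_N)^L)$.

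Now choose $g_j$ as in the hypothesis with $\tau=2^{-j}$. Fix $x$, and let $k\le L$ be the largest positive index with $\beta(x)<2^{-k}$, or $0$ if there is none. By induction, $\tilde g_j(x)=g_j(x)$ for $1\le j\le k$, because
$$|g_j(x)-\tilde g_{j-1}(x)|\le14\cdot2^{-j}+14\cdot2^{-(j-1)}=42\cdot2^{-j}.$$
The later steps move the value by at most $42\cdot2^{-k}$ in total. So $|\tilde g_L(x)-f(x)|\le56\cdot2^{-k}$.

If $k<L$, then $2^{-k}\le2\beta(x)$. If $k=L$, then $2^{-k}\le1/n$. Hence $|\tilde g_L-f|\le112\beta+56/n$, and (6) gives the claim. ■

## Appendix B. Boxes inside weighted balls

**Proof [Lemma 13]** Let $h$ maximize $\sum_i\log h_i$ over $h\in(0,1]^d$ with $\|h\|_*\le6$. If every $h_i=1$, we are done.

Otherwise, the Karush–Kuhn–Tucker conditions give $\|h\|_*=6$, a multiplier $\lambda>0$, and a subgradient $a$ of the seminorm at $h$, such that
$$\lambda a_ih_i=1\ \text{ if }h_i<1,\qquad\lambda a_i\le1\ \text{ if }h_i=1.$$
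Homogeneity and monotonicity give $a\ge0$, $\sum_ia_ih_i=6$, and $\sum_ia_i|u_i|\le\|u\|_*$ for all $u$.

Let $U$ be uniform on $\mathcal X$ and let $y\in\mathbb R^d$. For $t>0$ we have $\mathbb Ee^{-t|U_i-y_i|}\le2/t$. It follows that
$$\mathbb Ee^{-4\lambda a_i|U_i-y_i|}\le h_i\,2^{-\lambda a_ih_i}.$$
For $h_i<1$, this is the case $t=4/h_i$. For $h_i=1$, it follows from the case $t=4$ and Jensen's inequality, since $\lambda a_i\le1$.

By Markov's inequality and independence,
$$\mathbb P(\|U-y\|_*\le1)\le e^{4\lambda}\,2^{-6\lambda}\prod_ih_i\le\prod_ih_i.$$
Since $N$ unit balls cover $\mathcal X$, we get $N\prod_ih_i\ge1$. ■
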